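# Asymptotically Optimal Universal Following Distances for Cooperative Swerve Manoeuvres

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to leading order at high speed, how closely identical vehicles can follow one another in one lane of a straight road whose other $m-1\ge1$ lanes are empty. As in Responsibility-Sensitive Safety (RSS), a braking vehicle may decelerate at any rate between a comfortable limit and a hard limit. De Iaco, Smith and Czarnecki showed that one free lane reduces the following distance to about half of the RSS distance. We reduce it to a quarter, and in general to the fraction $1/(2m)+o(1)$, as the speed $v$ tends to infinity. Our response requires all vehicles, including the first, to share their states locally and brake to a stop. Each may interrupt its braking to manoeuvre for a total time $O(\sqrt v)$. No response with manoeuvring time $o(v)$ achieves a smaller fraction. If the first vehicle only brakes and each follower makes at most one swerve of bounded duration, the optimal fraction is $1/m$, and we give an explicit rule attaining it.

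## I. Introduction

A formal safety guarantee for autonomous driving has a cost in road space. Under the RSS framework [2], a vehicle leaves enough room to stop comfortably even if its predecessor stops as hard as possible. This distance grows quadratically with speed, and its leading coefficient governs the capacity of a fast road.

De Iaco, Smith and Czarnecki [1] lowered that coefficient by admitting swerves into a free lane. In their response, the vehicles of a string alternately swerve and brake, so the braking distance is needed only between vehicles two places apart. Their universal safety theorem [1, Theorem 5], in the refined form given after its proof, halves the RSS distance at high speed.

This paper identifies the best possible coefficient. The guiding observation is that a vehicle need not be able to stop behind another one that shares its lane. If it arrives much faster than the other, or finds it at rest, a short coordinated pass resolves the conflict. A lasting conflict arises only when two moving vehicles reach the same position at the same speed. From equal initial speeds, this can happen only within half of the RSS distance.

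### A. Contributions

The first contribution is a shorter universal following distance (Theorem 2). At a common speed $v$ it is $1/(2m)$ of the RSS distance, plus $O(v^{3/2})$. On the two-lane road of [1], this is asymptotically half of the distance obtained there. The theorem allows unequal speeds, any number of vehicles, reaction delays, and arbitrary time-varying braking rates within the RSS limits. It also requires a minimum gap $\eta V^2$, where $V$ is the speed limit and $\eta>0$ is arbitrary but fixed.

This response asks more of the vehicles than that of [1]. All of them cooperate and brake to a stop. A vehicle may swerve several times, adjust its speed, or move forward after stopping, for a total time $O(\sqrt V)$. The result is asymptotic, and we claim no benefit from it at ordinary road speeds.

The second contribution is an explicit rule for $m$ lanes that uses one swerve per vehicle, as in [1] (Theorem 1). It gives the fraction $1/m$ and does apply at ordinary speeds.

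The third contribution is a set of matching lower bounds. Behind a braking leader, single swerves cannot beat $1/m$ (Theorem 3), so some extension of the manoeuvres in [1] is necessary. Manoeuvring time $o(v)$ cannot beat $1/(2m)$ (Theorem 4). On two lanes, with vehicles wider than half a lane, time of order $\sqrt v$ is necessary to reach the fraction $1/4$ (Theorem 5).

### B. Related Work

The closest work is [1], from which we take the two-arc swerve and the idea of distributing successive vehicles over lanes. We know of no smaller leading coefficient for strings of vehicles that may brake or swerve under the RSS braking limits.

The longitudinal RSS distance has been generalized to other braking profiles and capabilities [3], [4]. Other work proves the safety of particular lateral manoeuvres, including braking while swerving [5] and pulling over across several lanes [6]. These results concern one controlled vehicle and its surroundings.

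For platoons, Swaroop and Yoon [7] design an emergency lane change for two vehicles, and Barkai et al. [8] obtain inductive safety under worst-case braking in one lane. Neither determines the optimal spacing when other lanes are available.

Two of our tools are standard elsewhere. Separating encounters by random shifts follows the use of random delays in packet routing [9]. Homogeneous Lyapunov functions for the double integrator appear in finite-time control [10]. The versions needed here are proved in full.

## II. Preliminaries

### A. Responsibility-Sensitive Safety (RSS)

We abbreviate the RSS parameters as $a=a_{\max,\text{accel}}>0$, $b=a_{\min,\text{brake}}>0$ and $B=a_{\max,\text{brake}}>b$. The reaction time is $\rho>0$. We also set
$$A=a+B,\qquad c=B-b,\qquad \gamma=\min(a,b).$$
Quantities are treated as numbers in SI units. In asymptotic statements, $m$ and the road and vehicle parameters are fixed.

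For rear and front speeds $v_r$ and $v_f$, the RSS distance [2] is
$$d_{\text{long}}(v_r,v_f,\rho)=\Big[v_r\rho+\frac{a\rho^2}{2}+\frac{(v_r+a\rho)^2}{2b}-\frac{v_f^2}{2B}\Big]_+ ,\tag{1}$$
where $[\cdot]_+$ is the positive part. At a common speed $v$ it equals $\Delta(v)+O(v)$, where
$$\Delta(v)=\frac{v^2}{2b}-\frac{v^2}{2B}=\frac{cv^2}{2bB}.$$
The uniform following distance of [1] is $\Delta(v)/2+O(v)$.

### B. Vehicle Models

Lane $k\in\{0,\dots,m-1\}$ has centre line $y=k\alpha$. We use the kinematic bicycle model, referred to the midpoint $(x,y)$ of the rear axle. With speed $u\ge0$, yaw $\theta$ and path curvature $\kappa$,
$$\begin{gathered}\dot x=u\cos\theta,\qquad \dot y=u\sin\theta,\qquad \dot\theta=u\kappa,\\ -b\le\dot u\le a,\qquad |\kappa|\le\kappa_{\max},\qquad u^2|\kappa|\le a_{\text{lat}}.\end{gathered}\tag{2}$$
We require $|\theta|\le\pi/2$ and $0\le y\le(m-1)\alpha$.

The chassis is a rectangle of length $\ell$ and width $w<\alpha$, with $(x,y)$ an interior point of its long axis. Any lateral safety buffer is included in $w$. A *collision* is an overlap of the interiors of two chassis.

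Let $L$ be the sum of the distances from $(x,y)$ to a front corner and to a rear corner. Vehicles whose $x$-coordinates differ by at least $L$ do not collide. All gaps below are differences of $x$-coordinates.

**Definition II.1.** A *manoeuvre* is a commanded motion satisfying (2) that begins and ends on a centre line with $\theta=0$.

**Definition II.2.** A vehicle is *braking* if it follows a centre line, decelerates at a rate in $[b,B]$ while moving, and stays at rest once stopped. The rate may vary with time. It is neither commanded nor known in advance.

## III. Problem Formulation

Vehicles $0,\dots,n$, numbered from the front, drive in lane $0$. The road ahead and the other lanes are empty. An emergency spreads along the string, and vehicle $i$ begins to respond at its *onset* time $r_i$.

A *response* is a rule that selects manoeuvres. It has *budget* $T$ if the manoeuvres of each vehicle last at most $T$ in total. The budget limits how long a vehicle can be denied its freedom to brake hard. In [1], this time is the duration of one swerve. A response is *universally safe* under a distance rule if no collision occurs, for any $n$, any admissible onsets and any braking rates.

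**Subproblem 1.** Find distances sufficient for universal safety with one swerve per vehicle.

**Subproblem 2.** Bound the gap that one braking vehicle can close on another without ending up faster than it.

**Subproblem 3.** Construct a short joint manoeuvre that lets nearby vehicles pass one another.

**Subproblem 4.** Combine these results into a shorter universal following distance.

**Subproblem 5.** Show that the distances cannot be improved at leading order.

Sections IV-A to IV-D treat the first four subproblems in turn, and Section V treats the fifth. We make three assumptions.

1. The onsets satisfy $|r_{i+1}-r_i|\le\rho$. Before its onset, a vehicle follows lane $0$ with acceleration in $[-B,a]$ and speed at least a constant $u_0$, specified below.
2. After its onset, a vehicle makes finitely many manoeuvres and is braking at all other times.
3. All vehicles follow the response. Each knows its own state, and learns the states of others with delay $\rho$.

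The onsets are *ordered* if $r_0\le r_1\le\cdots$. This is the situation in the induction of [1].

## IV. Computing the Longitudinal Safe Distance

### A. One Swerve per Vehicle

Choose $u_0$ so that $R_0=u_0^2/a_{\text{lat}}$ is at least $1/\kappa_{\max}$ and at least $(m-1)\alpha/2$. For $0\le k<m$, set
$$\phi_k=\cos^{-1}\Big(1-\frac{k\alpha}{2R_0}\Big),\qquad T_k=\frac{2R_0\phi_k}{u_0},\qquad \lambda_k=k\alpha\tan\frac{\phi_k}{2}.$$

**Lemma 1.** *At any constant speed $u\ge u_0$, a vehicle can swerve across $k$ lanes in time $T_k$. It falls at most $\lambda_k$ behind straight motion at the same speed.*

*Proof.* For $k\ge1$, use two opposite circular arcs of angle $\phi$ and radius $R=k\alpha/(2-2\cos\phi)$. The duration is $T_k$ when $(1-\cos\phi)/\phi=k\alpha/(uT_k)$. The left side increases on $(0,\pi/2]$, so there is a solution $\phi\le\phi_k$, and $R\ge R_0$.

The lateral acceleration is $2k\alpha\phi^2/(T_k^2(1-\cos\phi))$. This increases with $\phi$ and equals $a_{\text{lat}}$ at $\phi_k$. The distance lost is $\int u(1-\cos\theta)\,dt=\int\tan(|\theta|/2)\,|\dot y|\,dt\le\lambda_k$. ∎

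Give vehicle $i$ the *home lane* $h_i=(h_0+i)\bmod m$. Here $h_0$ is the lane taken by the first vehicle, and is known to the others at onset. Vehicles with the same home lane are called *mates*. In the *fan-out response*, each vehicle swerves to its home lane at onset and then brakes. For $m=2$ this is the alternation used in [1].

Let $1\le k=j-i\le m$, $v_f=u_i(r_i)$ and $v_r=u_j(r_i)$. Measuring time from $r_i$, define
$$\begin{aligned}\underline u(t)&=\big[v_f-B[t-T_{h_i}]_+\big]_+,\\ \overline u(t)&=\big[v_r+a\min(t,k\rho)-b[t-k\rho-T_{h_j}]_+\big]_+.\end{aligned}$$
Put $t_{ij}=\max(T_{h_i},k\rho+T_{h_j})$ if $k<m$, and $t_{ij}=\infty$ if $k=m$. The required distance is
$$D_{ij}=L+\lambda_{h_i}+\sup_{0\le t\le t_{ij}}\int_0^t(\overline u-\underline u).\tag{3}$$
For $k<m$, the supremum is at most $[v_r-v_f]_+t_{ij}+At_{ij}^2/2$, which is $O(1)$ at equal speeds.

For $k=m$, the integrand is nondecreasing while $\underline u>0$, and nonnegative afterwards. The supremum is therefore attained at $0$ or $\infty$. With $\hat v=v_r+am\rho$,
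$$D_{i,i+m}=L+\lambda_{h_i}+\Big[\frac{v_r+\hat v}{2}m\rho+(\hat v-v_f)T_{h_i}+\frac{\hat v^2}{2b}-\frac{v_f^2}{2B}\Big]_+.\tag{4}$$
At equal speeds this is $d_{\text{long}}(v,v,m\rho)+O(1)$, shared among $m$ gaps.

**Theorem 1.** *Let the onsets be ordered. Suppose that $x_i-x_{i+1}\ge L$ up to time $r_i$, and that $x_i-x_j\ge D_{ij}$ at time $r_i$ whenever $1\le j-i\le m$. Then the fan-out response is universally safe.*

*Proof.* Let $j-i\le m$. After $r_i$, the speed of $i$ is at least $\underline u$. Since $r_i\le r_j\le r_i+(j-i)\rho$, the speed of $j$ is at most $\overline u$. Lemma 1 and (3) give $x_i-x_j\ge L$ until $r_i+t_{ij}$. In particular, consecutive mates always keep their order and a gap of at least $L$. Hence so do all mates.

If $i<j$ are not mates, let $i'$ be the largest index below $j$ with $h_{i'}=h_i$. Until $r_{i'}+t_{i'j}$ we have $x_i\ge x_{i'}\ge x_j+L$. After that time, $i$ and $j$ are on different centre lines. ∎

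### B. Merging Distance

For the shorter rule, we replace the braking distance between mates by
$$M(v_r,v_f)=\Big[\frac{v_r^2}{2b}-\frac{v_f^2}{2B}-\frac{(Bv_r-bv_f)^2}{4bBc}\Big]_+ .\tag{5}$$
This never exceeds $d_{\text{long}}$, and $M(v,v)=\Delta(v)/2$.

**Lemma 2.** *Let $u_r,u_f$ be Lipschitz functions on $[0,t_*]$, with initial values $v_r,v_f$ and derivatives in $[-B,-b]$. If $u_f(t_*)\ge\max(0,u_r(t_*))$, then*
$$\int_0^{t_*}(u_r-u_f)\,dt\le M(v_r,v_f).$$

*Proof.* Let $z=u_f(t_*)+bt_*$, so that $t_*\le z/b$. Write
$$u_r(t)=v_r-bt-P(t),\qquad u_f(t)=z-bt+Q(t).$$
Then $P(0)=Q(t_*)=0$, $0\le\dot P\le c$ and $-c\le\dot Q\le0$. Thus $P,Q\ge0$, and the integral equals $(v_r-z)t_*-\int P-\int Q$. It is nonpositive if $v_r\le z$.

Suppose $v_r>z$. From $P\dot P\le cP$ we get $\int P\ge P(t_*)^2/(2c)$, and likewise $\int Q\ge Q(0)^2/(2c)$. Since $P(t_*)\ge v_r-z$ and $Q(0)=v_f-z$, the integral is at most
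$$\frac{(v_r-z)z}{b}-\frac{(v_r-z)^2+(v_f-z)^2}{2c}.$$
This concave quadratic is largest at $z=(Bv_r+bv_f)/(2B)$, where it equals the expression inside the brackets of (5). ∎

### C. Passing Within a Group

Set
$$L'=L+2\lambda_1,\qquad t_0=2\big(1+T_1+\sqrt{8\lambda_1/\gamma}+\rho\big).$$
Let $f(p)=2p^2$ on $[0,\frac12]$ and $f(p)=1-2(1-p)^2$ on $[\frac12,1]$. Note that $f(p)\ge p^2$. A *shift* by $\xi\ge0$ over a time $\sigma$ adds $\xi f(t/\sigma)$ to a straight motion. It needs accelerations of size $4\xi/\sigma^2$ and leaves the final speed unchanged.

A *pass* centred at $t_c$ proceeds as follows. The vehicle swerves at constant speed to an adjacent lane, arriving at $t_c-1$. At $t_c+1$ it starts to swerve back. It then recovers the lost distance by a shift of duration $\sqrt{8\lambda_1/\gamma}$. The whole pass lies within $|t-t_c|<t_0/2$.

The *nominal* motion of a vehicle is its motion with every pass replaced by straight travel at constant speed. The true position is never ahead of the nominal one, and is at most $2\lambda_1$ behind it. A nominal gap of $L'$ therefore excludes a collision. For the rest of Section IV, positions and speeds are nominal.

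**Definition IV.1.** A motion of several vehicles at constant speeds is *clean* on an interval $J$ if each pair of mates either stays at least $L'$ apart on $J$ or satisfies all of the following.

- The two speeds differ by at least $\max(L',u_0)$.
- The *window* $[t_c-t_0,t_c+t_0]$ lies in $J$, where $t_c$ is the time at which the two positions agree.
- Throughout the window, the faster vehicle is at least $L'$ from every third vehicle.

**Lemma 3.** *Suppose vehicles start in their home lanes and their motion is clean on $J$. If the faster vehicle of each crossing pair of mates makes a pass centred at $t_c$, no collision occurs on $J$.*

*Proof.* By the third condition, the centres of two passes by one vehicle are more than $t_0$ apart. The passes therefore do not overlap.

Consider two vehicles less than $L'$ apart. If they are mates, then $|t-t_c|<1$ by the first condition, so the faster one is in the adjacent lane. The slower one is not passing, by the third condition, so it is in its home lane. If they are not mates, the third condition shows that neither is passing, and their home lanes differ. ∎

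We now show how to keep a motion clean. Given an integer $K\ge2$ and a speed limit $V$, define
$$X=K^3(L'+t_0V),\qquad \sigma=\sqrt{8KX/\gamma},\qquad \tau=4K^2\sigma,\qquad u_*=X/\sigma.\tag{6}$$
For fixed $K$, each of $\sigma$, $\tau$ and $u_*$ is of order $\sqrt V$.

**Lemma 4.** *Let $V$ be sufficiently large. At time $s$, let at most $K$ vehicles be in their home lanes with speeds in $[0,V]$. Assume that:*

- *their constant-speed motion is clean on $[s,s+\tau]$;*
- *any two mates that could come closer than $L'$ by time $s+2\tau$, using accelerations in $[-b,a]$, either include a vehicle at rest or differ in speed by more than $u_*$.*

*Then there is a collision-free joint manoeuvre on $[s,s+\tau]$, ending in the home lanes, with these properties.*

1. *Its constant-speed continuation is clean on $[s+\tau,s+2\tau]$.*
2. *From time $s+\tau-\sigma$ on, vehicles with initial speed at most $u_*$ are at rest and the others have their initial speeds. The latter never drop below their initial speeds, and no speed exceeds $2V$.*
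3. *A vehicle initially at rest advances by at most $2KX$.*
4. *All vehicles travel straight at constant speed until $s+\rho$.*

*Proof.* Divide $[s,s+\tau]$ into $4K^2$ pieces of length $\sigma$. There are fewer than $K^2/2$ windows, and for large $V$ each meets at most two pieces. Some piece $[q,q+\sigma]$, neither the first nor the last, therefore meets no window. Until $q$, keep the speeds constant and apply Lemma 3.

Rank the vehicles by position at time $q$, starting with rank $0$ at the rear and breaking ties arbitrarily. For a vehicle $i$ of rank $k$, choose $\xi_i\in[2kX,(2k+1)X]$. For $0\le p\le1$, prescribe
$$x_i(q+p\sigma)=x_i(q)+u_i\sigma p+\xi_if(p)-\mathbf 1_{\{u_i\le u_*\}}\frac{u_i\sigma p^2}{2},\tag{7}$$
where $u_i$ is the initial speed. Keep the speeds constant after $q+\sigma$.

The accelerations in (7) have size at most $(8K-3)X/\sigma^2\le\gamma$. The speeds are nonnegative and at most $V+O(\sqrt V)$. Properties 2 and 3 follow. Property 4 holds because $\sigma\ge\rho$ and each pass starts at least $t_0/2>\rho$ after its window does.

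A vehicle of higher rank has a shift larger by at least $X$. It thus gains at least $Xp^2$, while the last term of (7) costs it at most $Xp^2/2$. Under constant speeds, mates keep their order and stay $L'$ apart on $[q,q+\sigma]$. They therefore do so under (7) as well.

It remains to make the motion clean on $[q+\sigma,s+\tau]$ and on $[s+\tau,s+2\tau]$. Only the mates in the second assumption need attention. After (7), such a pair is either at rest and at least $L'$ apart, or has a speed difference in $(u_*,V]$. For large $V$ we have $u_*\ge\max(L',u_0)$.

Choose the $\xi_i$ independently and uniformly from their intervals. For a pair with different final speeds, let $t_c\in\mathbb R$ be the crossing time of the two final straight-line motions. There are two kinds of bad event.

- *The time $t_c$ is within $t_0$ of a given one of $q+\sigma$, $s+\tau$ and $s+2\tau$.* The time $t_c$ is affine in either vehicle's shift, with slope of size at least $1/V$. The probability is at most $2t_0V/X\le2/K^3$.
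- *A given third vehicle is within $L'+t_0V$ of the crossing point at time $t_c$.* Conditioning on the shifts of the pair bounds the probability by $2(L'+t_0V)/X=2/K^3$.

There are at most $\binom K2(K+1)<K^3/2$ bad events, so some choice of shifts avoids them all. For that choice, a pair that comes closer than $L'$ in either interval has its whole window in that interval. Since relative speeds are at most $V$, third vehicles stay $L'$ away during the window. The motion is thus clean on both intervals, and Lemma 3 completes the manoeuvre. ∎

The vehicles select $q$ and the shifts by a common fixed rule, so the manoeuvre is deterministic. By Property 4, they learn the states at time $s$ before they need them.

### D. Universal Following Distance

Fix $\eta>0$ and use (6) with $K=\lceil4/(\eta b)\rceil+1$. The *regrouping response* begins with the fan-out to home lanes $h_i=i\bmod m$. Time is divided into common *slots* $[s,s+\tau]$, with $s\in\tau\mathbb Z$.

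Two vehicles are *linked* in a slot if, at time $s-\rho$,
$$|x_i-x_j|\le3\tau|u_i-u_j|+5A\tau^2.\tag{8}$$
A *group* is a connected component of the graph of links. A linked pair of mates *triggers* unless both are at rest at time $s-\rho$.

If a group contains a triggering pair, its members are *held* for the slot and perform the manoeuvre of Lemma 4. All other vehicles continue with the fan-out response. No vehicle ever brakes while steering.

For $i<j$, let $r_{ij}=\min_{i\le k\le j}r_k$. The distance rule is
$$x_i-x_{i+1}\ge\eta V^2\quad\text{at all times up to }r_{i,i+1},\tag{9}$$
$$x_i-x_j\ge M(u_j,u_i)+CV^{3/2}\quad\text{at time }r_{ij},\text{ for mates with }0<j-i<K.\tag{10}$$

**Theorem 2.** *For every $\eta>0$ there are constants $C$ and $V_0$, independent of $n$, with the following property. Under Assumptions 1–3, let $V\ge V_0$, let all speeds before onset lie in $[u_0,V]$, and let (9) and (10) hold. Then the regrouping response is well defined, is universally safe, and has budget at most $C\sqrt V$.*

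*Proof.* Step 4 provides a constant $N$ that depends only on $\eta$ and the model parameters. Constants in $O(\cdot)$ may depend on $N$ but not on $C$. We choose $C$ after $N$, and $V_0$ last.

We prove two statements by induction over slot boundaries $s$.

- **(I1)** Up to $s$, the response is defined, no collision has occurred, and each vehicle has been held in at most $N$ slots.
- **(I2)** The constant-speed continuation from $s$ is clean on $[s,s+\tau]$.

Both hold at a boundary preceding all onsets, since $\eta V^2>V\tau+L'$. Assume they hold at $s$.

Call $s'$ and $s'-\rho$ *sampling times*, for boundaries $s'\le s$. No pass is in progress at a sampling time. By Property 2 of Lemma 4, speeds at these times are at most $V$. Moreover, a vehicle that has once been at rest is at rest at all later sampling times.

*1) Locality.* The estimates in this step hold up to $s+2\tau$, for any continuation after $s$ with speeds in $[0,2V]$.

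Let $i<j$. Up to $r_{ij}$, their gap is at least $(j-i)\eta V^2$. Vehicle $i$ never reverses. No manoeuvre ends faster than it began, so after $r_{ij}$ vehicle $j$ travels at most
$$(j-i)\rho V+V^2/(2b)+O(V^{3/2}).$$
For large $V$, it follows that
$$x_i-x_j\ge(j-i)\eta V^2/2-V^2/b\ge V^2/b\qquad\text{if }j-i\ge K.\tag{11}$$
A link has length at most $4\tau V=O(V^{3/2})$. A connected set of $K+1$ vehicles would have diameter $O(V^{3/2})$ at time $s-\rho$, contradicting (11). Each group therefore has at most $K$ members. By (11) again, their indices differ by less than $K$.

If $j-i<K$, the gap is at least $\eta V^2/2$ until $r_{ij}+\eta V/4$, and $r_{ij}\ge\max(r_i,r_j)-K\rho$. Hence each vehicle $k$ is at least $\min(\eta/2,1/b)V^2$ from all others until $r_k+\eta V/5$. A vehicle that has not completed its fan-out by $s-\rho$ is thus unlinked, and stays far from all others until $s+2\tau$.

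All other vehicles have $\ddot x\in[-B,a]$. On $[s-\rho,s+2\tau]$, the gap between two of them changes by at most $3\tau|u_i-u_j|+\frac92A\tau^2$, with speeds taken at $s-\rho$. By (8), unlinked vehicles stay at least $L'$ apart on this interval.

*2) Nearby mates do not travel together.* We claim that, for mates $i<j$ at any sampling time $t$,
$$x_i-x_j\le5\tau V\quad\Longrightarrow\quad u_i=0\ \text{ or }\ u_j-u_i\ge2A\tau.\tag{12}$$
The gap here is signed, so the claim also applies after $j$ has passed $i$. By (9) and (11), we may assume $t>r_{ij}$ and $j-i<K$.

Suppose $u_i(t)>0$ and $u_j(t)-u_i(t)<2A\tau$. Then $i$ has never been at rest. Let $t'$ be the earlier of $t$ and the first time that $j$ is at rest.

On $[r_{ij},t']$, both vehicles decelerate at rates in $[b,B]$, except before onset, during the fan-out and in held slots. These exceptions last $O(\sqrt V)$ in total. Replace the accelerations at those times by $-b$. The resulting functions $\tilde u_i,\tilde u_j$ have the same initial values as $u_i,u_j$ and differ from them by $O(\sqrt V)$. In particular, $t'-r_{ij}=O(V)$.

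For some constant $0\le e=O(\sqrt V)$, we have $\tilde u_i(t')+e\ge\max(0,\tilde u_j(t'))$. Apply Lemma 2 to $\tilde u_j$ and $\tilde u_i+e$. The function $M$ is $O(V)$-Lipschitz on $[0,2V]^2$, and the fan-out loses at most $\lambda_{m-1}$. Thus the gap closes by at most
$$M\big(u_j(r_{ij}),u_i(r_{ij})\big)+O(V^{3/2})$$
between $r_{ij}$ and $t'$. Between $t'$ and $t$, vehicle $j$ advances by at most $2KXN=O(V)$.

By (10), the gap at $t$ is at least $(C-O(1))V^{3/2}$. This exceeds $5\tau V$ for large $C$, which proves (12).

*3) Safety in the next slot.* By Step 1, different groups stay $L'$ apart, so they may be treated separately.

In a group that is not held, linked mates are at rest, and they are at least $L'$ apart by (I2). Other linked pairs occupy different lanes. Such a group has no collision, and its continuation from $s+\tau$ is clean.

In a held group, (I2) gives the first assumption of Lemma 4. Mates that could come closer than $L'$ are linked, so (12) applies to them at $s-\rho$. Since $u_*=\gamma\sigma/(8K)<2A\tau-A\rho$, the second assumption holds as well. Lemma 4 gives safety during the slot and (I2) at $s+\tau$.

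*4) Number of held slots.* Fix mates $i<j$, and consider the slots in which they trigger, up to and including the one starting at $s$. At most one of these starts with both vehicles at rest. Discard it. If any remain, let the first and last start at $s_0$ and $s_0+p\tau$.

At time $s_0+l\tau$, for $0\le l\le p$, put
$$g_l=x_i-x_j,\qquad \omega_l=u_j-u_i,\qquad H_l=\tau|\omega_l|+\tau^2.$$
The relative acceleration has size at most $A$, and $\rho\le\tau$. So for $l\in\{0,p\}$, (8) gives
$$|g_l|\le4\tau|\omega_l|+10A\tau^2\le\min\big(5\tau V,\ (4+10A)H_l\big).\tag{13}$$

Let $l<p$ and suppose $g_l\le5\tau V$. If $\omega_l\ge2A\tau$, then
$$g_l-g_{l+1}\ge\omega_l\tau-A\tau^2/2\ge\tfrac34\omega_l\tau.$$
Otherwise, (12) shows that $i$ is at rest, so $0\le\omega_l<2A\tau$ and $i$ advances by at most $2KX$ in this slot. Vehicle $j$ is still moving at the end of the slot, by the choice of $p$. It advances by at least $u_*\tau$ if held, and by at least $b\tau^2/2$ if not. Both amounts are at least $4KX$ by (6). Hence
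$$g_l-g_{l+1}\ge2KX=\gamma\tau^2/(64K^4).$$

In both cases $g_l-g_{l+1}\ge c_1H_l$, where $c_1>0$ depends only on $A$, $\gamma$ and $K$. The gap decreases, so by induction this holds for every $l<p$. Summing and using (13),
$$c_1\sum_{l<p}H_l\le2(4+10A)\max(H_0,H_p).$$
For any indices $k,l$ we also have $H_k\le H_l+A|k-l|\tau^2\le(1+A|k-l|)H_l$. Taking $k\in\{0,p\}$ with the larger $H_k$ gives
$$c_1\sum_{l=1}^p\frac1{1+Al}\le2(4+10A).$$
The harmonic series diverges. The pair therefore triggers at most $N_0$ times, where $N_0$ depends only on $A$, $\gamma$ and $K$.

By Step 1, fewer than $2K^2$ pairs can ever share a group with a given vehicle. Taking $N=2K^2N_0$ proves (I1) at $s+\tau$ and completes the induction. The budget is at most $T_{m-1}+N\tau=O(\sqrt V)$. ∎

## V. Lower Bounds and Results

We test the preceding rules in *steady traffic* with speed $v$ and spacing $d$. This means that the vehicles cruise at speed $v$ with gaps of at least $d$, the onsets are ordered, and vehicle $i$ does not depart from its cruise before $r_i-m\rho$. The lower bounds use only $m+1$ vehicles, and do not rely on the information delay in Assumption 3.

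### A. Lower Bound for One Swerve

In a *single-swerve response*, vehicle $0$ only brakes. Every other vehicle makes at most one manoeuvre, at constant speed, ending outside lane $0$. Its timing and path are otherwise free. The fan-out with $h_0=0$ is an example. The next theorem shows that, at equal speeds, (4) is sharp up to an additive constant.

**Theorem 3.** *For every fixed $T$ there is a constant $C_1$ such that, for all large $v$, no single-swerve response with budget $T$ is safe in steady traffic with $md=d_{\text{long}}(v,v,m\rho)-C_1$.*

*Proof.* Take equal gaps, $r_i=i\rho$ and $x_0(0)=0$. Vehicle $0$ brakes at rate $B$. Until their onsets, vehicles $1,\dots,m-1$ cruise and vehicle $m$ accelerates at rate $a$.

Let $P=v^2/(2B)+C_1$, and let $\beta_i$ be the constant rate that stops vehicle $i$ at $P$ from its state at onset. By (1), $\beta_m=b$. For $0<i<m$, as $v\to\infty$,
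$$\frac1{\beta_i}\to\frac1B+\frac im\Big(\frac1b-\frac1B\Big).$$
So there is $\bar\beta<B$, independent of $C_1$, such that all $\beta_i\in[b,\bar\beta]$ for large $v$. Choose $C_1>0$ with $\bar\beta\le B(1-T\sqrt{2B/C_1})$.

Let each follower brake at rate $\beta_i$. To avoid vehicle $0$, it must start its swerve at some distance $z\ge C_1$ before $P$. During the swerve it advances by at most $T\sqrt{2\beta_iz}\le zT\sqrt{2B/C_1}$, and its speed is unchanged. The constant rate that now stops it at $P$ lies in $[\beta_i,B]$. Let it brake at that rate.

Unless a collision occurs earlier, all $m$ followers stop at $P$ in the $m-1$ lanes other than lane $0$. Two of them collide. ∎

### B. Lower Bound for Arbitrary Manoeuvres

We first show that unfavourable braking can undo the effect of any short manoeuvres.

**Lemma 5.** *For $0<\delta<c/2$ there is a constant $C_\delta$ with the following property. Let a vehicle have onset $0$ and budget $T$. Let $z$ be a reference motion on an interval starting at $0$, with the vehicle's initial position and speed, and with*
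$$-B+\delta\le\ddot z\le-b-\delta,\qquad \dot z>C_\delta(T+1).$$
*Then the braking rate can be chosen, as a function of time and the current state, so that*
$$|x-z|\le C_\delta(T+1)^2,\qquad|\dot x-\dot z|\le C_\delta(T+1).$$
*Moreover, outside a set of times of measure at most $C_\delta T$, the vehicle is braking and $|x-z|<\ell/2$.*

*Proof.* Put $e=(x-z)/\delta$, $\nu=\dot e$, and
$$W=\tfrac23|e|^{3/2}+e\nu+\tfrac43|\nu|^3,\qquad S=e+4\nu|\nu|.$$
Young's inequality gives $W\ge|\nu|^3$. Also $W>0$ when $\nu=0\ne e$, so $W$ is positive away from the origin. Writing $e=r|r|$, we have
$$\dot W=r\nu+\nu^2+S\dot\nu.$$

The function $F=r\nu+\nu^2-|S|$ is negative away from the origin. This is clear for $\nu=0$, and by symmetry and scaling it remains to check $\nu=1$:

- if $r<-1$, then $F\le r+1<0$;
- if $-1\le r\le0$, then $F\le1-3<0$;
- if $r\ge0$, then $F=r-r^2-3<0$.

Under $(e,\nu)\mapsto(k^2e,k\nu)$ with $k>0$, the function $U=W^{1/3}$ scales by $k$, while $F$ and $S$ scale by $k^2$. Compactness of $\{U=1\}$ gives $F\le-6c_0U^2$ for some $c_0>0$. It also gives $|e|,|S|=O(U^2)$ and $|\nu|=O(U)$.

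Choose $U_0>0$ so that $U\le U_0$ implies $\delta|e|<\ell/2$. While the vehicle is braking, let $\dot\nu$ equal $-S/(3c_0U_0^2)$, clipped to $[-1,1]$. Then $\ddot x\in[-B,-b]$ and $S\dot\nu\le-|S|+3c_0U_0^2$. Hence $\dot U\le-c_0$ whenever $U>U_0$.

During a manoeuvre, $|\ddot x|\le A+a_{\text{lat}}$. So $\dot\nu$ is bounded, and $\dot U\le C_0$ for a constant $C_0$ whenever $U>U_0$.

The quantity $[U-U_0]_+$ starts at zero and increases by at most $C_0T$ in total. This gives both error bounds. The speed bound keeps the vehicle moving, so the chosen braking remains admissible. Finally, the time spent braking with $U>U_0$ is at most $C_0T/c_0$, and the time spent manoeuvring is at most $T$. ∎

We use two reference motions. Let $b'=b+\delta$, $B'=B-\delta$, $c'=B'-b'$ and $0<v'\le(1-\delta)v$. Put
$$t_B=\frac{v'}{2B'},\qquad t_b=\frac{v'}{2b'},\qquad t_*=t_B+t_b.$$
Starting at speed $v$, the *early* profile decelerates at $B'$ for time $t_B$, and then at $b'$. The *late* profile decelerates at $b'$ for time $t_b$, at $B'$ for time $t_B$, and then at $b'$. Both have speed $v-v'$ at $t_*$. By then, the late profile has travelled farther by
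$$c't_Bt_b=\frac{c'v'^2}{4b'B'}.\tag{14}$$

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $\zeta>0$ such that, for all large $v$, no response with budget $\zeta v$ is safe in steady traffic with $d=(1-\varepsilon)\Delta(v)/(2m)$.*

*Proof.* Take equal gaps and let all onsets be $0$. For small $\delta$, depending on $\varepsilon$, we can choose $v'\le(1-\delta)v$ so that (14) equals $md$.

Give vehicle $k$ the reference speed equal to $1-k/m$ times the early speed plus $k/m$ times the late speed. All $m+1$ references then have the same position and speed at $t_*$. They continue to coincide, with speed at least $\delta v/2$, for a further time $\delta v/(2b')$.

For small $\zeta$ and large $v$, Lemma 5 applies to every vehicle. The exceptional sets have total measure at most $(m+1)C_\delta\zeta v<\delta v/(2b')$. So at some time all $m+1$ vehicles are on centre lines, less than $\ell/2$ from a common longitudinal position. Two share a lane and collide. ∎

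### C. Lower Bound on the Manoeuvring Time

The budget in Theorem 2 has the smallest possible order on a two-lane road that is too narrow for three vehicles abreast.

**Theorem 5.** *Let $m=2$ and $2w>\alpha$. There is $\zeta>0$ such that, for all large $v$, no response with budget $\zeta\sqrt v$ is safe in steady traffic with $d=(1+\frac b{4B})\Delta(v)/4$.*

*Proof.* Take three vehicles with equal gaps and onsets $0$. Give vehicle $0$ the early profile, vehicle $2$ the constant deceleration $b'$, and vehicle $1$ the average of these two speeds. By $t_*$, reference $2$ has gained
$$c't_Bt_b+\frac{c't_B^2}2=\frac{c'v'^2}{4b'B'}\Big(1+\frac{b'}{2B'}\Big)$$
on reference $0$. For small fixed $\delta$, choose $v'\le(1-\delta)v$, proportional to $v$, so that this gain equals $2d$. The three references then meet at $t_*$. On $[t_*-1,t_*+1]$, their speeds differ pairwise by at least $c't_B/2$, which is proportional to $v$.

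For large $v$, Lemma 5 keeps each position error below $2C_\delta\zeta^2v$. For small $\zeta$, each pair of vehicles therefore has equal $x$-coordinates at some time within $O(\zeta^2)$ of $t_*$.

Both $y$ and $\ddot y$ are bounded independently of $v$, and hence so is $\dot y$. Since $\dot x$ is of order $v$, we have $\theta=O(1/v)$. For large $v$, the interior of each chassis thus contains the open segment of length $w$ in the $y$-direction centred at $(x,y)$.

To avoid a collision, each pair needs $|y_i-y_j|\ge w$ when its $x$-coordinates agree. At $t_*$, the three lateral positions are then pairwise at least $w-O(\zeta^2)$ apart, yet all lie in $[0,\alpha]$. For small $\zeta$, this contradicts $2w>\alpha$. ∎

### D. Resulting Following Distances

Let $d_{\text{opt}}(v,T)$ be the infimum of the spacings at which some response with budget $T$ is universally safe in steady traffic. Define $d_{\text{single}}(v)$ in the same way for single-swerve responses with a fixed budget of at least $T_{m-1}$.

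**Corollary.** *There is a constant $C'$ such that, if $C'\sqrt v\le T(v)=o(v)$, then as $v\to\infty$,*
$$d_{\text{single}}(v)=\frac{\Delta(v)}m+O(v),\qquad d_{\text{opt}}(v,T(v))=(1+o(1))\frac{\Delta(v)}{2m}.$$
*Moreover, $d_{\text{opt}}(v,T(v))\le\Delta(v)/(2m)+O(v^{3/2})$.*

*Proof.* Up to time $r_i$, every vehicle $j\ge i$ is within $O(1)$ of its cruising position and speed. So (4) equals $\Delta(v)+O(v)$, and the other distances in (3) are $O(1)$. Theorems 1 and 3 give the first formula.

Next take $V=v+am\rho$ and $\eta=c/(8mbB)$. The merging distance in (10) is $\Delta(v)/2+O(v)$. A spacing of $\Delta(v)/(2m)+O(v^{3/2})$ therefore satisfies (9) and (10). Theorems 2 and 4 give the remaining claims. ∎

Table I compares the rules. Its numerical column evaluates (1) and (4) at equal speeds of 30 m/s, with the parameters of [1]: $a=b=a_{\text{lat}}=2$, $B=8$, $\rho=0.1$, $\alpha=3.7$ and $\ell=4.7$. We take $u_0=20$ and $L=5.3$. The spacings include the vehicle length, and the conditions (3) with $j-i<m$ are not binding.

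**Table I. Following distances**

| Lanes | Spacing at 30 m/s (RSS or Theorem 1) | Limiting fraction of RSS, one swerve | Limiting fraction of RSS, regrouping |
|---|---|---|---|
| 1 (RSS) | 179.5 m | n/a | n/a |
| 2 | 93.8 m | 1/2, as in [1] | 1/4 |
| 3 | 65.1 m | 1/3 | 1/6 |
| 4 | 50.9 m | 1/4 | 1/8 |

## VI. Conclusions

For cooperating vehicles with unpredictable braking rates and $m-1$ free lanes, the optimal universal following distance is asymptotically $1/(2m)$ of the RSS distance. Manoeuvring time $O(\sqrt v)$ attains this fraction, and no time $o(v)$ improves it. With one swerve per follower behind a braking leader, the optimal fraction is $1/m$.

The constants in Theorem 2 are large, and it remains open whether a similar response gives a gain at ordinary road speeds. Other open directions are a first vehicle that does not cooperate, traffic in the adjacent lanes, and dynamic tire models.
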